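# NOTE ON THE BEST SPEED OF MEAN GLIVENKO–CANTELLI CONVERGENCE FOR THE TRANSITIONS OF A DOEBLIN PROCESS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Gänssler [8] considered the empirical measure $Q_n$ of the transitions of a Markov process satisfying Doeblin's condition $(D_0)$. He showed that it approaches the stationary law $P_2$ of a transition at the mean speed $O(n^{-1/k})$, where $k>2$ is a covering exponent of $P_2$. The Doeblin constants $\gamma,\rho$ affect only the factor in front.

We ask how small $k$ can be when $\gamma,\rho$ and the stationary distribution $\pi$ are prescribed and the transition probabilities are otherwise free. The constants then enter the exponent, through the least integer $m\ge1$ with $\gamma\rho^m<1$.

(a) If $\pi$ gives mass $O(r^d)$ to balls of radius $r$, no such process converges faster than $n^{-m/((m+1)d)}$. This order is attained for the uniform distribution on $[0,1]^d$, $d\ge2$ (Section 3).

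(b) Let $\pi$ be any measure on a Euclidean cube with exact dimension $h>0$, and let $\kappa\ge2$ be the exponent for the empirical measure of the states. Among Doeblin processes for which the law of $(X_0,X_m)$ is not singular to $\pi\otimes\pi$, the least exponent for the transitions is $\max\{\kappa,(1+1/m)h\}$ (Section 4).

(c) Doeblin's bound holds from every initial point, and this can cost more than (b) suggests. For dyadic self-similar measures with positive weights we determine the best exponent for all $\gamma,\rho$ by a variational formula. It is approached by processes which send rare points of low mass through rare points of high mass (Section 5).

Parts (b) and (c) concern exponents only, and ignore factors $n^{o(1)}$.

The upper estimates for dependent samples obtained since [8], such as [1], [7], [10] and [12], take the dimension as given. So do the lower estimates of Dudley [6] and of Weed and Bach [13]. From the hypothesis on $\pi$ in (a) they give $n^{-1/d}$, which we improve by a power of $n$. We know of no earlier treatment of the extremal problem.

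Several ideas are borrowed. Our lower bounds develop the counting and entropy bounds for the mixing time of a finite chain ([11] Section 7.1, and [2]). Our examples are built from the shift registers of de Bruijn [4]. The use of moment sums in Lemma 4.1 parallels their use for quantization in [9].

**2. Definitions and preliminaries.** Let $\mathscr X$ be a complete separable metric space, and give $S:=\mathscr X\times\mathscr X$ the maximum metric. All processes $(X_i)$ are stationary. Their transition probability is $p$, the law of $X_0$ is $\pi$, and that of $(X_0,X_1)$ is $P_2$. Put

$$Q_n:=n^{-1}\sum_{i=0}^{n-1}\delta_{(X_i,X_{i+1})},\qquad \beta(\mu,\nu):=\sup\{|\mu[f]-\nu[f]|:\|f\|_\infty+\operatorname{Lip}f\le1\}.$$

We write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$, and logarithms are to base 2.

Hypothesis $(D_0)$ is equivalent to the existence of $\gamma>0$ and $0<\rho<1$ with

$$\|p^t(x,\cdot)-\pi\|\le\gamma\rho^t\qquad\text{for all }x\in\mathscr X,\ t\ge1\tag{2.1}$$

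([5] V.5). Let $m(\gamma,\rho):=\min\{t\ge1:\gamma\rho^t<1\}$, and let $b(t):=\|\mathscr L(X_0,X_t)-\pi\otimes\pi\|$. Then (2.1) implies $b(t)\le\gamma\rho^t$. By [8] Lemma 3.2 it also implies, for Borel sets $A\subset S$ and $n\ge2$,

$$\operatorname{Var}Q_n(A)\le c(\gamma,\rho)P_2(A)/n.\tag{2.2}$$

Unit cubes carry the maximum norm, and $\mathscr C_j$ denotes the partition into dyadic cubes of side $2^{-j}$. Approximating a Lipschitz function by its values at the centers of these cubes gives the familiar estimate

$$\beta(\mu,\nu)\le\sum_{j\ge1}2^{-j}\sum_{C\in\mathscr C_j}|\mu(C)-\nu(C)|.\tag{2.3}$$

**LEMMA 2.1.** *Let $\pi$ be invariant for $p$, and let $\|p^m(x,\cdot)-\pi\|\le\eta$ for $\pi$-almost all $x$. After a change of $p$ on a $\pi$-null set this holds for all $x$. Then $(D_0)$ holds if $\eta<\frac12$, and* (2.1) *holds if $m=m(\gamma,\rho)$ and $2\eta\le\min(1,\gamma)\rho^{2m}$.*

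PROOF. Let $F_0$ be a set of full measure on which the bound holds, and let $F_{i+1}:=\{x\in F_i:p(x,F_i)=1\}$. The intersection of these sets is absorbing and has full measure. Outside it put $p(x,\cdot):=\pi$.

The function $\Delta(t):=\sup_x\|p^t(x,\cdot)-\pi\|$ is nonincreasing, and $2\Delta$ is submultiplicative. Hence $\Delta(t)\le(2\eta)^{\lfloor t/m\rfloor}$. For the last assertion, use $\lfloor t/m\rfloor\ge t/(2m)$ when $t\ge m$, and $\gamma\rho^t\ge1$ when $t<m$. □

Accordingly we disregard null sets in our constructions.

The *$m$-register* is the following Markov process on sequences $\xi=(\xi_1,\xi_2,\dots)$ of fair bits. In one step, $\xi_i$ is replaced by $\xi_{i+1}$ if $m\nmid i$, and by a new independent fair bit if $m\mid i$. After $m$ steps every bit is new, so the process is then exactly in equilibrium. Moreover,

(2.4) a cylinder of length $s$ has at most $2^{1+s/m}$ possible successors, and at most $2^{1+s/m}$ possible predecessors, among the cylinders of length $s$.

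**3. A lower bound in metric spaces.** The first theorem does not use the Markov property, and it holds for every sample.

**THEOREM 3.1.** *Let $d>0$ and $A\ge1$. Suppose that $\pi$ gives mass at most $(Ar)^d$ to every closed ball of radius $r$, and that $b(m)\le1-\delta$ with $\delta>0$. Then every probability measure $Q$ supported by at most $n$ points of $S$ satisfies*

$$\beta(Q,P_2)\ge c\,n^{-m/((m+1)d)},$$

*where $c=c(d,A,\delta)>0$ depends on neither $m$ nor $n$.*

PROOF. Let $Q$ be supported by $(u_e,v_e)$, $1\le e\le n$, and put $\varepsilon:=2\beta(Q,P_2)>0$. In this proof all distances are truncated at 1, which preserves the hypothesis on balls. The distance $f$ to these $n$ points has bounded Lipschitz norm at most 2, so $P_2[f]\le\varepsilon$.

For $1\le i\le m$ let $e_i$ be the first index of a point nearest to $(X_{i-1},X_i)$. Let $t_i$ be the least positive integer with $f(X_{i-1},X_i)\le t_i\varepsilon$, and put $t_0:=0$. Then $Et_i\le2$. Define

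$$L:=n(A\varepsilon)^d,\qquad U(x):=\sum_{t\ge1}\frac{\#\{e:\operatorname{dist}(x,u_e)\le t\varepsilon\}}{L\,t^{d+2}}.$$

The hypothesis on balls gives $\pi[U]\le\sum t^{-2}\le2$.

Put $W_0:=X_0$ and $W_i:=v_{e_i}$. Order the indices $e$ by $\operatorname{dist}(W_{i-1},u_e)$, breaking ties by index, and let $R_i$ be the rank of $e_i$. By the triangle inequality, every $e$ of rank at most $R_i$ has $\operatorname{dist}(X_{i-1},u_e)\le(2t_{i-1}+t_i)\varepsilon$. Hence

$$R_i\le L\,U(X_{i-1})(2t_{i-1}+t_i)^{d+2}.$$

With $s:=1/(d+3)$, Hölder's inequality yields $E(R_i/L)^s\le6$. So, with $\theta:=24/\delta$, the event

$$\sum_{i=1}^m(R_i/L)^s\le\theta m,\qquad t_m\le8/\delta\tag{3.1}$$

has probability at least $1-\delta/2$. The number of vectors of positive integers satisfying the first inequality is at most

$$\Big(\sum_{R\ge1}\exp\{1-(R/L)^s/\theta\}\Big)^m\le(c_1L)^m,$$

where $c_1=c_1(d,\delta)\ge1$ is obtained by comparing the sum with the integral over $(0,\infty)$.

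Now $X_0$ and $R_1,\dots,R_m$ determine $W_m$. Thus on (3.1) the point $X_m$ lies in a union of at most $(c_1L)^m$ balls of radius $8\varepsilon/\delta$, and this union depends only on $X_0$. Since $b(m)\le1-\delta$, it follows that

$$\delta/2\le\big(c_1n(A\varepsilon)^d\big)^m(8A\varepsilon/\delta)^d.$$

Therefore $A\varepsilon\ge(\delta/8)(\delta/(2c_1))^{1/d}\,n^{-m/((m+1)d)}$. □

**THEOREM 3.2.** *Let $\pi$ be uniform on $[0,1]^d$, $d\ge2$. Let $m\ge1$ and $k:=(1+1/m)d$. There is a Markov process with $p^m(x,\cdot)=\pi$ for all $x$ and*

$$E\beta(Q_n,P_2)\le\Big(4+\frac2{1-2^{1-k/2}}\Big)n^{-1/k}\qquad\text{for all }n\ge1.$$

PROOF. Interlace the binary digits of the coordinates and run the $m$-register. The cubes of level $j$ become the cylinders of length $s=jd$. By (2.4), $P_2$ charges at most $2^{1+jk}$ cubes of level $j$ in $S$.

Let $Y_t$ be the cube containing $(X_t,X_{t+1})$. For $t>s$, the variables $Y_0$ and $Y_t$ depend on disjoint sets of bits and are independent. For $1\le t\le s$, the $i$th bit of $X_t$ is either new or the $(i+t)$th bit of $X_0$. Exposing the bits of $X_0$ in the order $s,s-1,\dots,1$ shows that $P\{Y_0=Y_t\}\le2^{-s}$. Hence

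$$\sum_{C\in\mathscr C_j}\operatorname{Var}Q_n(C)\le(1+2s2^{-s})/n\le2/n.$$

By (2.3) and Schwarz's inequality, $E\beta(Q_n,P_2)\le2\sum_j2^{-j}\min\{1,(2^{jk}/n)^{1/2}\}$. Split the sum at $2^j=n^{1/k}$. □

With Lemma 2.1, the two theorems give the following.

**COROLLARY 3.1.** *Let $\pi$ be uniform on $[0,1]^d$.*

(i) *If $d\ge2$, a process satisfying* (2.1) *and $E\beta(Q_n,P_2)=O(n^{-1/k})$ exists if and only if $k\ge(1+1/m(\gamma,\rho))d$.*

(ii) *If $d\ge3$, then for all $m$ and $n$ the infimum of $E\beta(Q_n,P_2)$ over processes with $\sup_x\|p^m(x,\cdot)-\pi\|\le\frac14$ lies between $c(d)\,n^{-m/((m+1)d)}$ and $11\,n^{-m/((m+1)d)}$.*

**4. Measures of exact dimension.** From now on $\mathscr X=[0,1]^N$. For a finite measure $\mu$ on a unit cube put

$$F_j(\mu,k):=\sum_{C\in\mathscr C_j}\mu(C)^{1-1/k},\qquad\kappa(\mu):=\inf\{k>2:F_j(\mu,k)=O(2^j)\}.$$

The sum $F_j$ is subadditive in $\mu$ and does not decrease when the partition is refined. In particular $\kappa(P_2)\ge\kappa(\pi)$.

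**LEMMA 4.1.** *Under $(D_0)$,*

$$\inf\{k>2:E\beta(Q_n,P_2)=O(n^{-1/k})\}=\kappa(P_2).$$

*The corresponding exponent for the empirical measure of the states is $\kappa(\pi)$.*

PROOF. We treat $\mu:=P_2$; the proof for $\pi$ is the same. Let $2<k<k'$.

Suppose that $F_j(\mu,k)=O(2^j)$. By (2.2),

$$E|Q_n(C)-\mu(C)|\le c\,\mu(C)\min\{1,(n\mu(C))^{-1/2}\}\le c\,n^{-1/k'}\mu(C)^{1-1/k'}.$$

Jensen's inequality gives $F_j(\mu,k')\le F_j(\mu,k)^{k/k'}$. So (2.3) yields the speed $O(n^{-1/k'})$.

Conversely, suppose that the speed is $O(n^{-1/k})$. Choose realizations $\nu_n$ of $Q_n$ with $\beta(\nu_n,\mu)=O(n^{-1/k})$. Write $3C$ and $5C$ for the closed concentric dilates of $C$. Call $C$ *balanced* if $\mu(5C)\le\Lambda\mu(C)$, where $\Lambda:=(2\cdot7^{2N})^2$. The other cubes contribute to $F_j(\mu,k')$ at most

$$\Lambda^{-1/2}\sum_{C\in\mathscr C_j}\mu(5C)^{1-1/k'}\le\tfrac12F_j(\mu,k').$$

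For each balanced $C\in\mathscr C_j$ with $\mu(C)\le1/(2\Lambda n)$, choose a $2^j$-Lipschitz function $f_C$ as follows. If $\nu_n(3C)=0$, let $\chi_C\le f_C\le\chi_{3C}$. Otherwise $\nu_n(3C)\ge1/n$, and we let $\chi_{3C}\le-f_C\le\chi_{5C}$. In both cases $(\mu-\nu_n)[f_C]\ge\mu(C)$.

The supports have bounded overlap, so $\sum f_C$ has bounded Lipschitz norm $O(2^j)$. Taking $n$ of order $1/t$, we see that the balanced cubes of mass at most $t$ have total mass $O(2^jt^{1/k})$, uniformly in $0<t\le1$. Summation over the ranges $2^{-i-1}<\mu(C)\le2^{-i}$ gives $F_j(\mu,k')=O(2^j)$. □

The quantity to be determined is therefore

$$k^*(\pi;\gamma,\rho):=\inf\{\kappa(P_2):p\text{ leaves }\pi\text{ invariant and satisfies (2.1)}\}.$$

Let $C_j(x)$ be the cube of level $j$ containing $x$, and put

$$I_j(x):=-\log\pi(C_j(x)),\qquad I_j(x,y):=-\log P_2(C_j(x)\times C_j(y)).$$

Thus $F_j(P_2,k)=E\,2^{I_j(X_0,X_1)/k}$. We say that $\pi$ has *exact dimension* $h$ if $I_j/j\to h$ almost everywhere. In that case $\kappa(\pi)\ge h$, and if $h>0$ then $\pi$ has no atoms.

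**LEMMA 4.2.** *Let $\pi$ have exact dimension $h$, and let $\sigma,\delta>0$. For $j\ge j_0(\pi,\sigma,\delta)$ the following holds. If $\pi(T)>0$ and*

$$\|\mathscr L(X_0,X_m\mid X_0\in T)-\pi(\cdot\mid T)\otimes\pi\|\le1-\delta,$$

*then, given $X_0\in T$, with probability at least $\delta/2$,*

$$\sum_{i=1}^mI_j(X_{i-1},X_i)>\sum_{i=0}^{m-1}I_j(X_i)+j(h-2\sigma).\tag{4.1}$$

PROOF. The numbers $P_2(C\times C')/\pi(C)$ form a stochastic matrix on the cubes of level $j$ with positive mass. From a given cube, at most $2^{j(h-2\sigma)}$ paths of $m$ steps have weight at least $2^{-j(h-2\sigma)}$ for this matrix. The union of their last cubes has $\pi$-measure at most

$$\pi\{I_j<j(h-\sigma)\}+2^{-j\sigma},$$

which is at most $\delta/2$ for large $j$. So with conditional probability at least $\delta/2$, the point $X_m$ lies outside the union belonging to $C_j(X_0)$. Then the path $C_j(X_0),\dots,C_j(X_m)$ has weight less than $2^{-j(h-2\sigma)}$, which is (4.1). □

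**LEMMA 4.3.** (i) *Two measures $\mu',\mu''\le\pi$ of equal mass have a coupling $\mu$ with $F_j(\mu,k)\le4F_j(\pi,k)$ for all $j$ and all $k>2$.*

(ii) *If $\pi$ has no atoms, it is invariant for a transition probability $q$ with $q^m(x,\cdot)=\pi$ whose two-dimensional law $\mu$ satisfies*

$$\sum_{C,C'\in\mathscr G}\mu(C\times C')^{1-1/k}\le7\sum_{C\in\mathscr G}\pi(C)^{1-(1+1/m)/k}$$

*for all $j$, all $\mathscr G\subset\mathscr C_j$ and all $k>2$.*

PROOF. Order the cube lexicographically by dyadic addresses. The quantile map of a measure then represents every dyadic cube by an interval whose length is its mass. For a measure without atoms, this map is an isomorphism modulo null sets. In both parts we charge each pair of intervals to the shorter one.

(i) Apply both quantile maps to the same point. An interval overlaps at most two intervals of the other partition which are at least as long. Hence $F_j(\mu,k)\le2F_j(\mu',k)+2F_j(\mu'',k)$. We call this the *monotone coupling*.

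(ii) Run the $m$-register on the binary digits of the quantile. An interval of length $\ell\in(2^{-s-1},2^{-s}]$ is covered by two binary intervals of length $2^{-s}$. Each such binary interval overlaps at most three disjoint intervals of length at least $\ell$. By (2.4), our interval therefore has at most $12\ell^{-1/m}$ successors which are at least as long, and the same bound holds for predecessors. By Hölder's inequality it is charged at most $2\ell^{1-1/k}(12\ell^{-1/m})^{1/k}$. □

**THEOREM 4.1.** *Let $\pi$ have exact dimension $h>0$, and put*

$$k_m:=\max\{\kappa(\pi),(1+1/m)h\}.$$

(i) *If $b(m)<1$, then $\kappa(P_2)\ge k_m$.*

(ii) *For every $\eta>0$ there is a process with stationary distribution $\pi$ which satisfies $(D_0)$ and*

$$\kappa(P_2)=k_m,\qquad b(m)\le\eta,\qquad\sup_x\|p^{m+1}(x,\cdot)-\pi\|\le\eta.$$

PROOF. (i) Apply Lemma 4.2 with $T=\mathscr X$ and $\delta=1-b(m)$. For large $j$, with probability at least $\delta/4$, the left side of (4.1) exceeds $j((m+1)h-(m+2)\sigma)$. By stationarity,

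$$F_j(P_2,k)\ge\frac{\delta}{4m}\,2^{j((m+1)h-(m+2)\sigma)/(mk)}.$$

Letting $\sigma\to0$ gives $\kappa(P_2)\ge(1+1/m)h$.

(ii) Take $q$ and $\mu$ from Lemma 4.3 (ii), and let $0<\tau<1/(2m)$. We first find a set which $q$ rarely leaves and on which $\pi$ is regular. By Egorov's theorem, $I_j/j\to h$ uniformly outside a set $A_0$ with $\pi(A_0)<\tau^{m+1}$. Put

$$A_t:=\{x:q(x,A_{t-1})>\tau\}.$$

On $A_t$ we have $q^t(x,A_0)\ge\tau^t$. Hence $\pi(A_t)\le\tau^{m+1-t}$, and $A_m$ is empty because $q^m(x,\cdot)=\pi$. The set $G:=\mathscr X\setminus(A_0\cup\dots\cup A_{m-1})$ thus satisfies

$$\pi(G^c)\le m\tau^2\le\tau\pi(G),\qquad q(x,G^c)\le m\tau\quad(x\in G).$$

Let $\mu_1$ be the monotone coupling of $\pi|_{G^c}$ with $\pi(G^c)\,\pi(\cdot\mid G)$. Both marginals of $(1-\tau)\mu|_{G\times G}+\mu_1$ are at most $\pi$. Let $\mu_2$ be the monotone coupling of the two remainders, and define

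$$P_2:=(1-\tau)\mu|_{G\times G}+\mu_1+\mu_2.$$

Both marginals of $P_2$ equal $\pi$. Its transition probability satisfies $p(x,G)=1$ off $G$, and $p(x,\cdot)\ge(1-\tau)q(x,\cdot\cap G)$ on $G$.

For $x\in G$, the measures $p^m(x,\cdot)$ and $q^m(x,\cdot)=\pi$ therefore have a common part of mass at least $(1-\tau)^m(1-m\tau)^m$. Every point outside $G$ enters $G$ in one step. For small $\tau$ this gives the two mixing estimates, and $(D_0)$ follows from Lemma 2.1.

Finally let $k>k_m$. The cubes meeting $G$ have mass at least $2^{-j(h+o(1))}$. So Lemma 4.3 gives

$$F_j(P_2,k)\le7\cdot2^{j(h+o(1))(1+1/m)/k}+8F_j(\pi,k)=O(2^j).$$

Together with (i) this proves $\kappa(P_2)=k_m$. □

**COROLLARY 4.1.** *Let $\pi$ have exact dimension $h>0$, and let $m=m(\gamma,\rho)$. Then*

$$k_m\le k^*(\pi;\gamma,\rho)\le(1+1/m)\kappa(\pi),$$

*and also $k^*\le k_{m-1}$ if $m\ge2$. In particular, $k^*=(1+1/m)N$ for every absolutely continuous $\pi$ on $[0,1]^N$, $N\ge2$. A Doeblin process whose transitions have the same exponent as its states exists if and only if $\kappa(\pi)>h$.*

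PROOF. Combine Theorem 4.1 and Lemma 4.3 (ii) with Lemma 2.1. An absolutely continuous $\pi$ has $h=N$ and $F_j(\pi,k)\le2^{jN/k}$, so $\kappa(\pi)=N$. □

**5. Self-similar measures.** Let $w$ be a probability vector with positive entries on $\mathscr A:=\{0,1\}^N$. Let $\pi_w$ be the law of $\sum_{i\ge1}2^{-i}\xi_i$, where the $\xi_i$ are independent with law $w$. For a probability vector $u$ on $\mathscr A$, with entropy $H(u)$, put

$$\alpha(u):=-\sum_{z\in\mathscr A}u_z\log w_z,\qquad D(u):=\alpha(u)-H(u),\qquad\alpha_*(u):=\min\{\alpha(v):D(v)\le D(u)\}.$$

Thus $D(u)$ is the relative entropy of $u$ with respect to $w$. The measure $\pi_w$ has exact dimension $h=H(w)=\alpha(w)$, and $\alpha_*\le h$.

We use the standard facts on types, that is, on empirical letter frequencies ([3] Section 11.1). Words of length $L$ have polynomially many types. The set $T_u$ of words of type $u$ satisfies

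$$(L+1)^{-|\mathscr A|}2^{LH(u)}\le|T_u|\le2^{LH(u)},$$

and each of its words has mass $2^{-L\alpha(u)}$ under $\pi_L:=w^{\otimes L}$. Consequently

$$F_L(\pi_w,k)=2^{L\max_u(\alpha(u)/k-D(u))+o(L)}.\tag{5.1}$$

Define

$$K_m(w):=\max\Big\{2,\ \sup_u\frac{\alpha(u)}{1+D(u)},\ \sup_u\frac{\alpha(u)+(m-1)\alpha_*(u)+h}{m(1+D(u))}\Big\}.\tag{5.2}$$

By (5.1), the larger of the first two terms is $\kappa(\pi_w)$. At $u=w$ the last quotient equals $(1+1/m)h$.

The last numerator describes a path which starts in a word of type $u$ and ends in a typical word. In between, the path spends $m-1$ steps in the heaviest words that have enough total mass to carry it. The next lemma realizes all these paths within one transition matrix.

**LEMMA 5.1.** *Let $k>K_m(w)$. There is a $c>0$ such that, for all large $L$, the measure $\pi_L$ is invariant for a stochastic matrix $p_L$ on $\mathscr A^L$ with*

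$$\max_x\|p_L^m(x,\cdot)-\pi_L\|\le2^{-cL},\qquad\sum_{x,y}\big(\pi_L(x)p_L(x,y)\big)^{1-1/k}\le2^{(1-c)L}.\tag{5.3}$$

PROOF. Write $K:=K_m(w)$. Fix $0<\sigma<h/3$ with $K+12\sigma<k$. Fix $a_0>0$ such that $D(u)<a_0$ implies $|\alpha(u)-h|<\sigma$. Call a type, and its words, *ordinary* if $D(u)<a_0$ and *rare* otherwise. Throughout, $L$ is large. *Negligible* means exponentially small in $L$, uniformly in the type.

*Step 1. Relay sets.* Let $u$ be a rare type and $a:=D(u)$. Let $v_0$ attain $\alpha_*(u)$. Put $\tau:=\sigma/(2h)$, and let $v$ be a type within $O(1/L)$ of $(1-\tau)v_0+\tau w$. Since $D$ is convex, $H$ is concave and both are uniformly continuous,

$$D(v)\le a-\tau a_0/2,\qquad H(v)\ge\tau h/2,\qquad\alpha(v)\le\alpha_*(u)+\sigma.$$

Put $\ell:=\max\{0,\lceil L(\alpha(v)-a)\rceil+1\}$. The first two inequalities show that $2^\ell/|T_v|$ is negligible. We can therefore choose *relay sets* $E_{u,1},\dots,E_{u,m-1}\subset T_v$ of $2^\ell$ words each, so that all relay sets, for all rare $u$, are disjoint.

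The relay sets of $u$ have equal mass, which is at least $2^{1-La}$. This mass is at most $2^{2-La}$ if $\ell>0$, and is that of a single word if $\ell=0$. In either case it is negligible.

Code each relay set bijectively by the bit strings of length $\ell$. Let $E_{u,0}$ consist of the words of $T_u$ lying in no relay set. Code it injectively by strings of length $\ell_0:=\lceil LH(u)\rceil$.

*Step 2. The core.* Put $s:=\lfloor L(h-2\sigma)\rfloor$. Within each ordinary type, divide the words outside the relay sets into groups of $2^s$ words and at most one incomplete group. Code each group injectively by strings of length $s$. There are at most $2^{L(h+\sigma)}$ ordinary words, hence at most $2^{4\sigma L}$ groups.

Let $G$ be the union of the complete groups. Any $2^s$ ordinary words have mass at most $2^{-\sigma L}$, so $\pi_L(G^c)$ is negligible. To sample from $\pi_G:=\pi_L(\cdot\mid G)$, one draws a complete group with probability proportional to its mass, and then a uniform string.

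*Step 3. Moves.* Let $r,r'\le J$ be nonnegative integers. A *$J$-move* takes a string of length $r$ to a string of length $r'$. It deletes the first $J-r'$ bits, or all bits if there are fewer, and then appends new fair bits until the length is $r'$. It carries the uniform law to the uniform law, and it uses at most $2^J$ pairs of strings. Put

$$J(a):=\lceil L(K(1+a)-a+3\sigma)\rceil\ge J(0).$$

Define a matrix $q$ as follows.

- From $E_{u,i-1}$, $1\le i\le m$, go to $E_{u,i}$ by a $J(D(u))$-move, where $E_{u,m}:=G$.
- From any group, complete or not, go to $G$ by a $J(0)$-move.
- Whenever the target is $G$, draw its group afresh, as in Step 2.

Put $\ell_1=\dots=\ell_{m-1}:=\ell$, $\ell_m:=s$ and $\bar\ell:=L(h+\sigma)+2$. Since $\alpha_*\le h$ and $K\ge(1+1/m)h$,

$$\ell,s\le\bar\ell,\qquad(m+1)\bar\ell\le mJ(0).\tag{5.4}$$

The second term of (5.2) gives $\ell_0\le J(a)$. Thus all the moves are defined. We also have

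$$\ell_0+\ell_1+\dots+\ell_m\le mJ(a).\tag{5.5}$$

If $\ell=0$ and $m\ge2$, this follows from $\ell_0,s\le J(a)$. Otherwise the left side is at most

$$L\big(\alpha(u)+(m-1)\alpha_*(u)+h-ma+m\sigma\big)+2m,$$

and the third term of (5.2) applies.

*Step 4. Mixing and invariance.* The oldest bits are deleted first. From $E_{u,0}$, the $m$ moves allow $\sum_{i=1}^m(J(a)-\ell_i)\ge\ell_0$ deletions, by (5.5). From any other word they allow at least $m(J(0)-\bar\ell)\ge\bar\ell$, by (5.4). So after $m$ moves the word lies in $G$ and all its bits are new. Hence

$$q^m(x,\cdot)=\pi_G\qquad\text{for every }x.$$

On $E_{u,0}$, the measure $\pi_L$ is dominated by a uniform measure on strings with total mass $2^{1-La}$. Thus no word of a relay set receives more than its own mass under $q$. The sets $E_{u,0}$ and the incomplete groups receive nothing. The core receives $\pi_L|_G$ from itself, and at most a negligible multiple of $\pi_G$ from elsewhere. Hence $\pi_Lq\le(1+\eta)\pi_L$ with $\eta$ negligible.

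Add to the measure $\pi_L(x)q(x,y)/(1+\eta)$ the monotone coupling of the remainders of its marginals. The sum has both marginals $\pi_L$, and it defines $p_L$. Since $p_L\ge q/(1+\eta)$,

$$\|p_L^m(x,\cdot)-\pi_L\|\le m\eta+\pi_L(G^c).$$

This is the first part of (5.3).

*Step 5. The moment sum.* A measure of mass $M$ on $R$ pairs contributes at most $M^{1-1/k}R^{1/k}$. There are three kinds of moves.

- For the moves out of the groups, $M\le1$ and $R\le2^{J(0)+8\sigma L}$.
- For the move out of $E_{u,i}$ with $i=0$ or $\ell>0$, we have $M\le2^{2-La}$ and $R\le2^{J(a)+4\sigma L}$. The logarithm of the contribution is at most $L\{(K+7\sigma)/k-a(1-K/k)\}+3$.
- For the move out of a relay set with $\ell=0$, we have $M\le1$ and $R\le|G|\le2^{L(h+\sigma)}$.

By Lemma 4.3 (i) and (5.1), the monotone coupling contributes at most $2^{LK/k+o(L)}$. There are polynomially many terms, so the total is at most $2^{L(K+11\sigma)/k+o(L)}$. □

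**THEOREM 5.1.** *For every positive probability vector $w$ on $\{0,1\}^N$, all $\gamma>0$ and all $0<\rho<1$,*

$$k^*(\pi_w;\gamma,\rho)=K_m(w),\qquad m=m(\gamma,\rho).$$

PROOF. Let $k>K_m(w)$. Divide the digit sequence into blocks of lengths $L_0,L_0+1,\dots$, and let the blocks evolve independently according to the matrices $p_L$. Then $\pi_w$ is invariant and

$$\|p^m(x,\cdot)-\pi_w\|\le\sum_{L\ge L_0}2^{-cL}.$$

For large $L_0$, Lemma 2.1 gives (2.1). If $j$ is the end of a block, the sums in (5.3) multiply, so $F_j(P_2,k)\le2^{(1-c)j}$. For any other $j$, the next end of a block is $j+O(j^{1/2})$. Hence $F_j(P_2,k)=O(2^j)$, and $k^*\le K_m(w)$.

Conversely, let a process satisfy (2.1), and let $k>\kappa(P_2)$. Since $k>\kappa(\pi_w)$, only the third term of (5.2) needs attention. Fix $u$ and $\sigma>0$. Choose types $u_j\to u$ of words of length $j$, and let $T$ be the union of the cubes of level $j$ with type $u_j$. Then $\pi_w(T)=2^{-j(D(u)+o(1))}$.

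Put $\alpha_\sigma:=\min\{\alpha(v):D(v)\le D(u)+\sigma\}$. Every type $v$ with $\alpha(v)<\alpha_\sigma$ has $D(v)>D(u)+\sigma$, so

$$\pi_w\{I_j<j\alpha_\sigma\}\le2^{-j(D(u)+\sigma-o(1))}=o(\pi_w(T)).$$

By stationarity, even given $X_0\in T$, the probability that $I_j(X_i)\ge j\alpha_\sigma$ for all $1\le i<m$ tends to one.

Now (2.1) allows us to apply Lemma 4.2 to $T$, with $\delta=1-\gamma\rho^m$. For large $j$, with conditional probability at least $\delta/4$, the left side of (4.1) is at least $jB_j$, where

$$B_j:=\alpha(u_j)+(m-1)\alpha_\sigma+h-2\sigma.$$

Therefore

$$F_j(P_2,k)\ge\frac\delta{4m}\,\pi_w(T)\,2^{jB_j/(mk)}.$$

The left side is $O(2^j)$, so $\lim B_j\le mk(1+D(u))$. As $\sigma\to0$, compactness gives $\alpha_\sigma\to\alpha_*(u)$. Thus $k\ge K_m(w)$. □

Finally, mixing from every initial point can be strictly more expensive than mixing from most initial points, whatever the number of steps.

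**COROLLARY 5.1.** *For all $\gamma,\rho$ there are $N$ and $w$ such that, with $m=m(\gamma,\rho)$,*

$$k^*(\pi_w;\gamma,\rho)>\max\{\kappa(\pi_w),(1+1/m)h\}.$$

PROOF. Put $c:=2m\log(2m)$, and fix an integer $\lambda>4c$. Let $0<\varepsilon<1/\lambda$ and $N:=(1+\lambda)r$. Let $w$ spread mass $1-\varepsilon$ uniformly over $2^r$ letters, and mass $\varepsilon$ uniformly over the others. We let $r\to\infty$ with $\varepsilon$ fixed.

If $u$ gives mass $t$ to the second class, then $\alpha(u)=r(1+\lambda t)+O(1)$. Moreover $D(u)$ is at least the binary relative entropy $D(t\|\varepsilon)$, with equality when $u$ is uniform on each class. Hence

$$h/r\to1+\lambda\varepsilon,\qquad\kappa(\pi_w)/r\to\max_t\frac{1+\lambda t}{1+D(t\|\varepsilon)}.$$

The last maximum tends to 1 as $\varepsilon\to0$. Fix $\varepsilon$ so small that it is less than $1+1/m$.

In the third term of (5.2) take $t=2m\varepsilon$, with $u$ uniform on each class. Then $D(u)\le c\varepsilon$ and $\alpha_*(u)\ge r$, so

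$$\liminf_{r\to\infty}\frac{K_m(w)}r\ge\frac{(m+1)(1+\lambda\varepsilon)+m\lambda\varepsilon}{m(1+c\varepsilon)}>\Big(1+\frac1m\Big)(1+\lambda\varepsilon).$$

Theorem 5.1 gives the assertion for large $r$. □
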